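# An elementary proof of the spectral density formula for turning bands simulation on the sphere

Claude

*Autonomous unpublished manuscript*

**Keywords:** Covariance functions; Harmonic polynomials; Mean value property; Spectral density; Spheres

**Abstract.** Emery, Furrer and Porcu (2019) extend a random field on the unit sphere, with a Legendre polynomial as its covariance, to $\mathbb{R}^3$ by means of the radial weight $r^N\exp(-\lambda(r^2-1))$. They express the spectral density of the extension through confluent hypergeometric functions. We give a short, self-contained proof of their formula for every degree and all $N>0$ and $\lambda>0$. It rests on the mean value property of harmonic functions and on the Gamma integral, and uses neither Bessel functions nor expansions in spherical harmonics.

## 1. Introduction

Isotropic random fields on the sphere serve as models in cosmology, geophysics and spatial statistics; see Marinucci and Peccati (2011) for a general account. Their continuous covariance functions are nonnegative combinations of Legendre polynomials (Schoenberg, 1942), so a Gaussian field can be simulated one degree at a time. Emery et al. (2019) do so by extending the component of degree $n$ to $\mathbb{R}^3$ and running a nonstationary turning bands algorithm there. The input of that algorithm is the spectral density of the extension, which is given by their Theorem 2.1.

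Behind this theorem lies the Fourier transform of the product of a power of the radius, a Gaussian and a spherical harmonic. This transform is classical. The usual derivation inserts Rayleigh's plane wave expansion, applies the orthogonality of spherical harmonics, and evaluates the remaining integral of a Bessel function (Gradshteyn and Ryzhik, 2007, formula 6.631.1). Mathar (1999, Section IV.B) carries this out for Gaussian orbitals. The first two steps amount to Bochner's identity (Bochner, 1951), for which other proofs are available. They use approximation by Gaussians (Stein, 1970, Chapter III), Hobson's differentiation formula (Strasburger, 1993; Shimeno, 2018), or the explicit decomposition of a polynomial into harmonic components (Bezubik and Strasburger, 2006).

However, each of these routes first solves the problem for an arbitrary radial weight, and then still has a Hankel transform to evaluate. For the weight at hand, both stages can be avoided. Our argument is as follows:

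- In the Taylor coefficients of the transform, the exponent $N$ enters only through a Gamma integral;
- For $N=n$, the transform is found by completing a square, and its Taylor series is a monomial times an exponential series;
- Passing from $n$ to $N$ therefore multiplies each term by a ratio of Gamma values, which turns the exponential series into the series defining ${}_1F_1$.

The second item is Hecke's identity, and we reproduce its standard proof by the mean value property (Stein and Weiss, 1971, Theorem IV.3.4; see Nomura, 1994, for a survey of proofs). The first is the familiar device by which polynomials are integrated over spheres (Folland, 2001). Bezubik and Strasburger (2006) also work with Taylor coefficients, which they compute from Gegenbauer expansions. Our contribution is the observation that the first two items suffice for the whole theorem, and we have not seen the formula derived in this way. The proof of Emery et al. (2019) is in a supplement that we were unable to consult, so our comparisons refer to the derivations cited above.

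Section 2 recalls two facts about harmonic functions and states the theorem. Section 3 gives the proof, and Section 4 compares it with the earlier derivations.

## 2. Harmonic polynomials and the spectral density

For $\boldsymbol{s},\boldsymbol{s}'\in\mathbb{R}^3$, we write $r=\|\boldsymbol{s}\|$, $r'=\|\boldsymbol{s}'\|$, and $\theta$ for the angle between the two vectors. For frequencies $\boldsymbol{\omega},\boldsymbol{\omega}'\in\mathbb{R}^3$, the corresponding quantities are $\omega$, $\omega'$ and $\alpha$. The imaginary unit is $\imath$.

### 2.1. Two classical facts

The first fact is the mean value property: the average of a harmonic polynomial $H$ over any sphere with center $\boldsymbol{\mu}$ is $H(\boldsymbol{\mu})$. (The derivative of this average with respect to the radius is proportional to the flux of $\nabla H$, which is zero by the divergence theorem.) Integrating over the spheres centered at $\boldsymbol{\mu}$ gives

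$$
\int_{\mathbb{R}^3}e^{-\lambda\|\boldsymbol{s}-\boldsymbol{\mu}\|^2}H(\boldsymbol{s})\,\mathrm{d}\boldsymbol{s}=\Big(\frac{\pi}{\lambda}\Big)^{3/2}H(\boldsymbol{\mu}),\qquad \boldsymbol{\mu}\in\mathbb{R}^3,\quad\lambda>0. \tag{2.1}
$$

The second fact concerns the Legendre polynomials, defined by $(1-2tx+t^2)^{-1/2}=\sum_{n\ge0}P_n(x)t^n$ for small $t$. The symmetric kernel

$$
Q_n(\boldsymbol{s},\boldsymbol{s}')=(rr')^nP_n(\cos\theta)
$$

is a polynomial that is *harmonic and homogeneous of degree $n$ in each argument*. Indeed, fix $\boldsymbol{s}'$ and put $h(\boldsymbol{s})=(1-2\langle\boldsymbol{s},\boldsymbol{s}'\rangle+r^2r'^2)^{-1/2}$. Then $h(t\boldsymbol{s})=\sum_n Q_n(\boldsymbol{s},\boldsymbol{s}')t^n$. Thus $Q_n$ is a polynomial in $\langle\boldsymbol{s},\boldsymbol{s}'\rangle$ and $r^2r'^2$, and $Q_n(\cdot,\boldsymbol{s}')$ is the term of degree $n$ in the Taylor series of $h$ at the origin. The function $h$ is the Newtonian potential $\|r'\boldsymbol{s}-\boldsymbol{s}'/r'\|^{-1}$, or the constant $1$ if $\boldsymbol{s}'=0$. It is harmonic near the origin, and hence so is each homogeneous term of its Taylor series.

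### 2.2. The spectral density of the extended field

Let $Z^{(n)}$ be a random field on the unit sphere $\mathbb{S}^2$ with covariance $P_n(\cos\theta)$. Its extension $Y^{(n)}(\boldsymbol{s})=r^Ne^{-\lambda(r^2-1)}Z^{(n)}(\boldsymbol{s}/r)$, with $Y^{(n)}(0)=0$, has covariance

$$
C_Y^{(n)}(\boldsymbol{s},\boldsymbol{s}')=e^{2\lambda}(rr')^Ne^{-\lambda(r^2+r'^2)}P_n(\cos\theta). \tag{2.2}
$$

This function is integrable on $\mathbb{R}^3\times\mathbb{R}^3$, and the spectral density is defined by

$$
f_n(\boldsymbol{\omega},\boldsymbol{\omega}')=\frac{1}{(2\pi)^6}\int_{\mathbb{R}^3}\int_{\mathbb{R}^3}\cos\big(\langle\boldsymbol{\omega},\boldsymbol{s}\rangle-\langle\boldsymbol{\omega}',\boldsymbol{s}'\rangle\big)\,C_Y^{(n)}(\boldsymbol{s},\boldsymbol{s}')\,\mathrm{d}\boldsymbol{s}\,\mathrm{d}\boldsymbol{s}'. \tag{2.3}
$$

Of the confluent hypergeometric function we need only the definition,

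$$
{}_1F_1(a;b;x)=\frac{\Gamma(b)}{\Gamma(a)}\sum_{k=0}^{\infty}\frac{\Gamma(a+k)}{\Gamma(b+k)}\frac{x^k}{k!},\qquad a,b>0,\quad x\in\mathbb{R}. \tag{2.4}
$$

**Theorem 2.1** (Emery et al., 2019). *Let $n\ge0$ be an integer, let $N>0$ and $\lambda>0$, and put $a=(n+N+3)/2$ and $b=n+3/2$. For all $\boldsymbol{\omega},\boldsymbol{\omega}'\in\mathbb{R}^3$,*

$$
f_n(\boldsymbol{\omega},\boldsymbol{\omega}')=\frac{e^{2\lambda}\,\Gamma^2(a)\,(\omega\omega')^nP_n(\cos\alpha)}{(2\pi)^3\,2^{2n+3}\,\lambda^{n+N+3}\,\Gamma^2(b)}\;{}_1F_1\Big(a;b;-\frac{\omega^2}{4\lambda}\Big)\,{}_1F_1\Big(a;b;-\frac{\omega'^2}{4\lambda}\Big). \tag{2.5}
$$

If one of the frequencies is zero, $(\omega\omega')^nP_n(\cos\alpha)$ stands for the value of the polynomial $Q_n(\boldsymbol{\omega},\boldsymbol{\omega}')$.

## 3. Proof of Theorem 2.1

### 3.1. The transform in one variable

Let $H$ be a harmonic polynomial that is homogeneous of degree $n$, and fix $\boldsymbol{\omega}\in\mathbb{R}^3$. For $\nu\ge0$ and $z\in\mathbb{C}$, set

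$$
T_\nu(z)=\int_{\mathbb{R}^3}e^{z\langle\boldsymbol{\omega},\boldsymbol{s}\rangle}\,r^{\nu-n}e^{-\lambda r^2}H(\boldsymbol{s})\,\mathrm{d}\boldsymbol{s}.
$$

Expand the first exponential in powers of $z$. The partial sums of the integrand are dominated by a constant multiple of the integrable function $r^\nu e^{|z|\omega r-\lambda r^2}$, so we may integrate term by term. In polar coordinates $\boldsymbol{s}=r\boldsymbol{u}$, the radial factor of the $m$th term is the Gamma integral $\int_0^\infty r^{m+\nu+2}e^{-\lambda r^2}\mathrm{d}r$. Hence

$$
T_\nu(z)=\sum_{m=0}^{\infty}c_m\,\frac{\Gamma\big(\frac{m+\nu+3}{2}\big)}{\lambda^{(m+\nu+3)/2}}\,z^m,\qquad c_m=\frac{1}{2\,m!}\int_{\mathbb{S}^2}\langle\boldsymbol{\omega},\boldsymbol{u}\rangle^mH(\boldsymbol{u})\,\mathrm{d}\boldsymbol{u}. \tag{3.1}
$$

All we need to know about $c_m$ is that it does not depend on $\nu$.

For $\nu=n$ and real $z$, complete the square and apply (2.1) with $\boldsymbol{\mu}=z\boldsymbol{\omega}/(2\lambda)$:

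$$
T_n(z)=e^{z^2\omega^2/(4\lambda)}\Big(\frac{\pi}{\lambda}\Big)^{3/2}H\Big(\frac{z\boldsymbol{\omega}}{2\lambda}\Big)=\frac{\pi^{3/2}H(\boldsymbol{\omega})}{2^n\lambda^{b}}\sum_{k=0}^{\infty}\Big(\frac{\omega^2}{4\lambda}\Big)^k\frac{z^{n+2k}}{k!}. \tag{3.2}
$$

A power series is determined by its values on the real line, so (3.2) displays the coefficients of $T_n$. By (3.1), the coefficient of $z^m$ in $T_N$ is that in $T_n$ times a positive factor. For $m=n+2k$, this factor is $\lambda^{b-a}\,\Gamma(a+k)/\Gamma(b+k)$. Therefore

$$
T_N(z)=\frac{\pi^{3/2}H(\boldsymbol{\omega})}{2^n\lambda^{a}}\sum_{k=0}^{\infty}\frac{\Gamma(a+k)}{\Gamma(b+k)}\Big(\frac{\omega^2}{4\lambda}\Big)^k\frac{z^{n+2k}}{k!},\qquad z\in\mathbb{C}.
$$

Take $z=\imath$ and write $w(r)=r^{N-n}e^{-\lambda r^2}$. By (2.4),

$$
\int_{\mathbb{R}^3}e^{\imath\langle\boldsymbol{\omega},\boldsymbol{s}\rangle}w(r)H(\boldsymbol{s})\,\mathrm{d}\boldsymbol{s}=\imath^n\,\Phi(\omega)H(\boldsymbol{\omega}),\qquad \Phi(\omega)=\frac{\pi^{3/2}\,\Gamma(a)}{2^n\lambda^a\,\Gamma(b)}\,{}_1F_1\Big(a;b;-\frac{\omega^2}{4\lambda}\Big). \tag{3.3}
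$$

### 3.2. The transform of the covariance

For $\boldsymbol{s},\boldsymbol{s}'\ne0$, Eq. (2.2) reads $C_Y^{(n)}(\boldsymbol{s},\boldsymbol{s}')=e^{2\lambda}w(r)w(r')Q_n(\boldsymbol{s},\boldsymbol{s}')$. Using Fubini's theorem, apply (3.3) first to $H=Q_n(\cdot,\boldsymbol{s}')$ at the frequency $\boldsymbol{\omega}$, and then to $H=Q_n(\boldsymbol{\omega},\cdot)$ at the frequency $-\boldsymbol{\omega}'$:

$$
\begin{aligned}
\int_{\mathbb{R}^3}\int_{\mathbb{R}^3}e^{\imath\langle\boldsymbol{\omega},\boldsymbol{s}\rangle-\imath\langle\boldsymbol{\omega}',\boldsymbol{s}'\rangle}C_Y^{(n)}(\boldsymbol{s},\boldsymbol{s}')\,\mathrm{d}\boldsymbol{s}\,\mathrm{d}\boldsymbol{s}'
&=e^{2\lambda}\,\imath^{2n}\,\Phi(\omega)\Phi(\omega')\,Q_n(\boldsymbol{\omega},-\boldsymbol{\omega}')\\
&=e^{2\lambda}\,\Phi(\omega)\Phi(\omega')\,Q_n(\boldsymbol{\omega},\boldsymbol{\omega}').
\end{aligned}
$$

The last expression is real, so by (2.3) it equals $(2\pi)^6f_n(\boldsymbol{\omega},\boldsymbol{\omega}')$. Since $\pi^3/(2\pi)^6=2^{-3}(2\pi)^{-3}$ and $2a=n+N+3$, this is (2.5). $\square$

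## 4. Discussion

We end by identifying the steps that have been removed. The derivations recalled in Section 1 all lead to the integral

$$
\int_0^\infty r^{N+3/2}e^{-\lambda r^2}J_{n+1/2}(\omega r)\,\mathrm{d}r,
$$

where $J_{n+1/2}$ is a Bessel function. Its tabulated value is itself proved by termwise Gamma integration (Watson, 1944, Section 13.3). Written out in full, each of those derivations therefore contains a counterpart of (3.1). They differ from the present proof in what they need besides.

| Route | Needed besides termwise Gamma integration |
|---|---|
| Plane waves | Rayleigh's expansion, the addition theorem, orthogonality of spherical harmonics, and the Bessel series |
| Hobson's formula | That formula, the Fourier transform of the surface measure, and the differentiation rule and series for Bessel functions |
| Harmonic decomposition | The explicit Gegenbauer expansion of $\langle\boldsymbol{\omega},\boldsymbol{u}\rangle^m$, orthogonality, and the reproducing property of zonal harmonics |
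| Approximation by Gaussians | Hecke's identity, a density argument, and the radial Fourier transform in dimension $2n+3$ |
| Section 3 | Hecke's identity for real arguments, which is the line (3.2) |

The saving comes from never evaluating the angular integrals $c_m$ directly, since the case $N=n$ supplies all of them at once. This is also the case that Emery et al. (2019) select for their implementation, where they obtain it by specializing (2.5). The argument above shows that it already determines the general formula. No distinction is needed according to the parity of $n$, or to the sign or integrality of $N-n$.
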